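# How many $L_q$-norms does a high dimensional alpha test need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests of zero pricing errors that combine $K$ norms of the vector of $N$ alpha $t$-statistics. A combination is judged by its loss: the factor by which the sample size must grow for it to detect every alternative that an oracle likelihood ratio test detects. We assume Gaussian errors independent across assets, i.i.d. symmetric alphas, nonrandom orders, and at least $(\log N)^4$ residual degrees of freedom. In this model the orders $\{2,4,6,\infty\}$ of Zhao, Ma and Feng (2026) have loss asymptotic to $(3-2\sqrt2)\log N/(6\log\log N)$, one third of the loss of $\{2,\infty\}$. For fixed $K\ge2$, the best orders have loss of exact order $\{\log N/(\log\log N)^{K+1}\}^{1/(K-1)}$. Of order $\log\log N$ norms are necessary and sufficient for a bounded loss, and we find the exact loss when $K/\log\log N$ converges. The lower bounds hold for all positive real orders and every measurable combination rule.

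**Keywords:** alpha testing; combination test; detection boundary; exponential sums; $L_q$-norm.

## 1 Introduction

We study a linear factor pricing model with $N$ securities, $T$ periods and $p$ observed factors,
$$
Y_{it}=\alpha_i+\beta_i^{\mathsf T}f_t+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T .
$$
The factors price the securities correctly when $H_0:\alpha_1=\dots=\alpha_N=0$ holds. A researcher seldom knows whether a violation involves a few large alphas or many small ones, and would like one test that does well in all cases.

The classical test of Gibbons, Ross and Shanken (1989) is unavailable when $N$ exceeds $T$. Many high dimensional procedures instead aggregate the individual $t$-statistics. Pesaran and Yamagata (2024) use their sum of squares and Feng et al. (2022) their maximum. Fan, Liao and Yao (2015) and Yu, Yao and Xue (2024) join a quadratic statistic with one aimed at sparse alphas.

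In mean testing, Xu et al. (2016), He et al. (2021) and Zhang, Wang and Shao (2025) add statistics of a few intermediate orders. Zhao, Ma and Feng (2026) bring this idea to alpha testing. They study the $L_2$, $L_4$, $L_6$ and $L_\infty$ statistics and merge them by the Cauchy rule in order to adapt to sparsity. Zhao, Wang and Feng (2026) use the same four orders to test independence.

The closest optimality theory is for the Gaussian sequence model. Pinelis (2010) compares single norms through their required sample sizes. Kock and Preinerstorfer (2023) characterize the consistency of each fixed norm, and show that a test using a growing set of norms dominates all of them. The detection boundaries for unrestricted tests are given by Ingster (1997), Donoho and Jin (2004) and Cai and Wu (2014). These results do not say how close a given number of norms can come to those boundaries. We know of no lower bound that covers all choices of orders and all ways of combining them.

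This article answers that question for independent Gaussian errors, i.i.d. symmetric alphas and nonrandom orders, when $T-p-1\ge(\log N)^4$. There are three results.

First, we find the exact first-order loss of any fixed set of orders that contains $\infty$ and a finite order of at least one. Adding $L_4$ and $L_6$ to the max–sum pair divides the loss by three and leaves its order, $\log N/\log\log N$, unchanged.

Second, we optimize the orders for each fixed $K$. Two well chosen norms already improve on the order of the loss of $\{2,4,6,\infty\}$. The best four norms have loss of order $(\log N)^{1/3}(\log\log N)^{-5/3}$.

Third, we show that a bounded loss needs of order $\log\log N$ norms, and we obtain the exact trade-off between their number and the loss.

The lower bounds allow nonmonotone rules. This matters because contrasts between nearby orders can extract information that no single norm shows. The main step, Proposition 4.1, proves that a gap in the list of orders hides certain alternatives from the joint distribution of all the norms, however the remaining orders are clustered.

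Section 2 defines the loss and states the results. Section 3 concludes, and the Appendix contains the proofs.

## 2 Methodology

### 2.1 Norm-based Tests and Their Loss

Let $F$ be the $T\times p$ factor matrix and $M_F$ the projection orthogonal to its columns. Put $w_T=\mathbf 1^{\mathsf T}M_F\mathbf 1$ and $v=T-p-1$. The least squares $t$-statistic of asset $i$ is $t_i=\sqrt{w_T}\,\widehat\alpha_i/\widehat\sigma_i$. Write $\|t\|_q=(\sum_i|t_i|^q)^{1/q}$ for $0<q<\infty$, and $\|t\|_\infty=\max_i|t_i|$.

**Assumption 2.1 (Errors).** The errors $\varepsilon_{it}\sim N(0,\sigma_i^2)$ are independent over $i$ and $t$, and independent of $F$. The matrix $(\mathbf 1,F)$ has full column rank, and we condition on it.

**Assumption 2.2 (Growth).** $N\to\infty$ and $v\ge(\log N)^4$.

**Assumption 2.3 (Alternatives).** The standardized alphas $\delta_i=\sqrt{w_T}\alpha_i/\sigma_i$ are i.i.d. from a symmetric law $\pi_N$, independently of the errors.

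Under these assumptions,
$$
t_i=x_i/s_i,\qquad x_i=\delta_i+z_i,\qquad z_i\sim N(0,1),\qquad vs_i^2\sim\chi_v^2,
$$
and all the variables $\delta_i,z_i,s_i$ are independent.

We call $(\pi_N)$ *detectable* if some tests based on $x_1,\dots,x_N$ have both error probabilities tending to zero. Such tests may use the variances and $\pi_N$. We write $\pi(\epsilon,b)$ for the law with mass $1-\epsilon$ at zero and mass $\epsilon/2$ at each of $\pm b$.

Multiplying the effective sample size $w_T$ by $\lambda$ multiplies each $\delta_i$ by $\sqrt\lambda$. We call the result the *$\lambda$-enlargement* of $\pi_N$. The accompanying change in $v$ is immaterial, because our results hold for every $v$ allowed by Assumption 2.2.

**Definition 2.1.** Let $\mathcal Q_N\subset(0,\infty]$ be a nonrandom finite set. A $\mathcal Q_N$-test is any measurable, possibly randomized, function of $(\|t\|_q)_{q\in\mathcal Q_N}$.

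1. $\mathcal Q_N$ *attains* $\lambda_N$ if, for each $\xi\in(0,1)$, there are $\mathcal Q_N$-tests of level $\xi$ for large $N$ whose power tends to one against the $\lambda_N$-enlargement of every detectable sequence.
2. $\mathcal Q_N$ is *blind at* $\lambda_N$ if there is a detectable sequence $\pi(\epsilon_N,b_N)$ such that the total variation distance between the laws of $(\|t\|_q)_{q\in\mathcal Q_N}$ under $H_0$ and under the $\lambda_N$-enlargement tends to zero.

In the second case the power of every $\mathcal Q_N$-test exceeds its size by $o(1)$ at most. The *loss* is the threshold between the two cases.

Our upper bounds use weighted sums of powers. Define
$$
G_q(x)=\Big(\frac{ex^2}{2q}\Big)^{q/2},\qquad G=\sum_q\omega_qG_q,\qquad S_N=\frac1{\sqrt N}\sum_{i=1}^N\{G(t_i)-E_0G(t_i)\},\tag{1}
$$
where the orders lie in $[1,\log N]$, $\omega_q\ge0$ and $\sum_q\omega_q\le1$. The null variance of $S_N$ is at most an absolute constant $C_0$ (Lemma 4.3). Rejecting when $S_N>\sqrt{C_0/\xi}$ therefore gives level $\xi$.

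**Remark 2.1.** With bounded variances, Assumption 2.1 is a special case of the error model of Zhao, Ma and Feng (2026). Their growth condition implies Assumption 2.2. Our lower bounds thus apply within their setting.

The tests (1) also work for correlated Gaussian errors whose correlations satisfy $N^{-1}\sum_{i,j}r_{ij}^2\le\bar\kappa$ for a known constant $\bar\kappa$. After the critical value is multiplied by $\sqrt{\bar\kappa}$, they keep their level and remain consistent against the same sequences. We do not claim optimality under correlation.

### 2.2 Fixed Orders and the Cauchy Combination Test

**Theorem 2.1.** Suppose Assumptions 2.1–2.3 hold. Let $\mathcal Q$ be a fixed finite set that contains $\infty$ and whose largest finite element is $\bar q\ge1$. Let $\lambda_N=\kappa\log N/\log\log N$. Then $\mathcal Q$ attains $\lambda_N$ if $\kappa>(3-2\sqrt2)/\bar q$, and is blind at $\lambda_N$ if $0<\kappa<(3-2\sqrt2)/\bar q$.

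Only the largest finite order matters to first order. Taking $\bar q=2$ and $\bar q=6$ gives the factor of three stated in the Introduction. The hardest alternatives have slightly fewer than $\sqrt N$ nonzero alphas, with $\delta_i^2$ of order $\log\log N$.

The Cauchy test of Zhao, Ma and Feng (2026) also uses a variance estimate $\widehat B_N$ computed from residual correlations. Under Assumption 2.1 these correlations are independent of $t$, and their law does not involve the alphas. That test is therefore a randomized $\{2,4,6,\infty\}$-test, and the lower bound covers it. We show in Section 4.2 that it is consistent for $\kappa>(3-2\sqrt2)/6$ whenever $\widehat B_N$ is bounded in probability. In that case, replacing the Cauchy rule cannot improve the first-order loss. The orders themselves must change.

### 2.3 The Best Choice of Orders

**Theorem 2.2.** Suppose Assumptions 2.1–2.3 hold.

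(i) Let $\lambda_N=\exp(\kappa\sqrt{\log N})$ and $\kappa_*=\sqrt{(\log2)/2}$. If $0<\kappa<\kappa_*$, every sequence of single orders is blind at $\lambda_N$. If $\kappa>\kappa_*$, the even integer nearest to $\sqrt{2\log_2N}$ attains $\lambda_N$.

(ii) Fix $K\ge2$ and put
$$
\Lambda_{K,N}=\Big\{\frac{\log N}{(\log\log N)^{K+1}}\Big\}^{1/(K-1)}.
$$
There are constants $0<c_K<C_K$ such that every sequence of sets of at most $K$ orders is blind at $c_K\Lambda_{K,N}$, while some sequence of sets of at most $K$ even orders attains $C_K\Lambda_{K,N}$.

No fixed number of norms has bounded loss. To describe what a growing number achieves, define
$$
H(y)=\max_{x>0}\Big\{\log x+\tfrac12\log\tfrac e2-\tfrac12(x-\sqrt y)^2\Big\},\qquad y\ge0.
$$
For $\lambda>1$, the equation $H(y)=y/(2\lambda)$ has two roots $y_-(\lambda)<1/2<y_+(\lambda)$. Put
$$
\rho(\lambda)=y_+(\lambda)/y_-(\lambda).
$$
By Lemma 4.1, $\rho$ increases continuously from $1$ to $\infty$. It measures the ratio spanned by the squared amplitudes that one large order can cover at loss $\lambda$.

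**Theorem 2.3.** Suppose Assumptions 2.1–2.3 hold and $K_N/\log\log N\to\theta\in[0,\infty]$. Fix $\lambda>1$.

(i) If $\theta\log\rho(\lambda)<1$, every sequence of sets of at most $K_N$ orders is blind at $\lambda$.

(ii) If $\theta\log\rho(\lambda)>1$, some sequence of sets of at most $K_N$ even orders attains $\lambda$, by a test of the form (1).

The optimal loss is thus infinite for $\theta=0$, equal to $\rho^{-1}(e^{1/\theta})$ for $0<\theta<\infty$, and equal to one for $\theta=\infty$. As $\theta\to\infty$, its excess over one is asymptotic to $1/(12\theta^2)$.

The optimal orders are spaced geometrically. For example, take $2,4,8,\dots$ up to $\log N$, together with a bounded number of further orders proportional to $\log N$. The proof shows that they attain every $\lambda>\rho^{-1}(2)\approx1.04$.

These limits are approached slowly and should not be read as numerical approximations for a few hundred assets. At such dimensions the recommended orders agree with those of Zhao, Ma and Feng (2026). For $N=500$, the even orders below $\log N$ are $2$, $4$ and $6$, and the single order in Theorem 2.2(i) is $4$. The theorems describe how these choices must change as $N$ grows.

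## 3 Conclusion

For independent Gaussian errors and i.i.d. symmetric alphas, we have determined how well a given number of $L_q$-norms can adapt to sparsity. Fixed orders together with the maximum lose a factor of order $\log N/\log\log N$ in sample size. Letting a fixed number of orders depend on $N$ reduces this loss but cannot make it bounded. Of order $\log\log N$ geometrically spaced norms are necessary and sufficient for a bounded loss.

The lower bounds concern norms with nonrandom orders. They do not cover orders chosen from the data, or the $U$-statistic versions of $L_q$ tests. Sharp losses under cross-sectional dependence, measured against an oracle that knows the covariance matrix, also remain open.

## 4 Appendix

Throughout, $N$ is sufficiently large, and $c,C$ are positive constants that may change from line to line. In Sections 4.2–4.4 they may depend on the fixed parameters of the theorem.

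Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $a\ge0$, let $P_a$ and $E_a$ refer to one asset with $\delta=a$, and let $f_a$ be the density of $|a+z|$. The ratio $f_a/f_0=e^{-a^2/2}\cosh(ax)$ is nondecreasing on $(0,\infty)$, and $|t|$ increases stochastically with $a$. We also use
$$
f_a(x)\le2\varphi(x-a),\qquad \frac{f_a(x)^2}{f_0(x)}\le Ce^{a^2-(x-2a)^2/2},\qquad P_a(|t|>x)\ge\tfrac12\bar\Phi(x-a).\tag{2}
$$
The last inequality holds because $P(s\le1)\ge1/2$.

### 4.1 Useful Lemmas

**Lemma 4.1 (The function $H$).** The function $H$ is increasing and strictly concave, and is tangent to $y/2$ at $y=1/2$. Moreover,
$$
H(y)\le-\tfrac12\log2+\sqrt y,\qquad H(y)=\tfrac12\log y+O(1)\quad(y\to\infty).
$$
The function $\rho$ is continuous and strictly increasing. It satisfies $\log\rho(\lambda)\sim\sqrt{12(\lambda-1)}$ as $\lambda\downarrow1$, and $\rho(\lambda)\asymp y_+(\lambda)\asymp\lambda\log\lambda$ as $\lambda\to\infty$. Finally,
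$$
\Psi_q(a):=\max_{x>0}\{\log G_q(x)-(x-a)^2/2\}=qH(a^2/q).
$$
The maximizer $x_*$ satisfies $0<x_*-a\le\sqrt q$, and
$$
G_q(x)e^{-(x-a)^2/2}\le e^{\Psi_q(a)-(x-x_*)^2/2}.\tag{3}
$$

*Proof.* The maximizer $x\ge1$ in the definition of $H$ solves $\sqrt y=x-1/x$. Thus
$$
H=\log x+\tfrac12\log\tfrac e2-\frac1{2x^2},\qquad \frac{dH}{d\sqrt y}=\frac1x,\qquad H'(y)=\frac1{2(x^2-1)}.
$$
At $x=1$ we have $y=0$ and $H=-\frac12\log2$. At $x^2=2$ we have $y=1/2$, $H=1/4$, $H'=1/2$ and $H''=-2/3$. These formulas give the assertions about $H$. Concavity and a Taylor expansion at $1/2$ give those about $\rho$.

Rescaling $x$ by $\sqrt q$ gives the formula for $\Psi_q$. Its objective has second derivative at most $-1$, which proves (3). The maximizer satisfies $x_*(x_*-a)=q$, which gives the bound on $x_*-a$. ∎

Put $U=\sqrt{2\log N}$. Define an even function $J$ by $J(\delta)=\delta^2$ for $0\le\delta\le1$, and
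$$
J(\delta)=\exp\{u^2/4-(u-\delta)_+^2/2\},\qquad u=\min(2\delta,U),\quad\delta>1.
$$
Then $J(\delta)\le\min(e^{\delta^2/2},\sqrt N)$. The next lemma is a version of the usual truncated second moment argument (Ingster, 1997; Cai and Wu, 2014).

**Lemma 4.2 (Detectable alternatives).** If $(\pi_N)$ is detectable, then $\sqrt N\int J\,d\pi_N\to\infty$. Conversely, $\pi(\epsilon,b)$ is detectable under any one of the following conditions:

(a) $b\le1$ and $\sqrt N\epsilon b^2\to\infty$;

(b) $b\to\infty$, $b^2\le\frac12\log N$ and $\sqrt N\epsilon e^{b^2/2}/b\to\infty$;

(c) $b=2\sqrt{\log N}$ and $N\epsilon\to\infty$.

*Proof.* Let $L=\int(f_{|\delta|}/f_0)\,d\pi_N$ be the likelihood ratio of one coordinate. Write $L-1=R_1+R_2$, where
$$
R_2(x)=\mathbb 1(x>U)\int_{|\delta|>1}\frac{f_{|\delta|}(x)}{f_0(x)}\,d\pi_N .
$$
For $0\le\delta\le1$, the squared $L^2(f_0)$ norm of $f_\delta/f_0-1$ is $\cosh(\delta^2)-1\le\delta^4$. For $\delta>1$, (2) gives
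$$
\int_0^Uf_\delta^2/f_0\le CJ(\delta)^2,\qquad \sqrt N\int_U^\infty f_\delta\le2J(\delta).
$$
Put $\mu=\sqrt N\int J\,d\pi_N$. Minkowski's inequality yields $NE_0R_1^2\le C\mu^2$, and also $NE_0R_2\le2\mu$. Since $(\sqrt L-1)^2\le\min\{|L-1|,(L-1)^2\}\le4R_1^2+2R_2$, we obtain $NE_0(\sqrt L-1)^2\le C(\mu^2+\mu)$. Detectability requires the left side to diverge.

For (a), apply Chebyshev's inequality to $\sum x_i^2$. For (b), count the $i$ with $|x_i|>2b$. The null mean is at most $Ne^{-2b^2}$. The alternative raises it by $d\ge cN\epsilon e^{-b^2/2}/b$, and both variances are at most $Ne^{-2b^2}+d$. The conditions imply that $d^2$ dominates this bound. For (c), reject when $\max_i|x_i|>U$. ∎

**Lemma 4.3 (Power of weighted sums).** For the statistic (1), $E_0G(t)^2\le C_0$. Put $g=\min(G,\sqrt N)$ and $m(a)=E_ag(t)-E_0g(t)$. The function $m$ is nonnegative and nondecreasing. If $\sqrt N\int m(|\delta|)\,d\pi_N\to\infty$, then $S_N\to\infty$ in probability under $\pi_N$. For every order $q$ in (1) and all $a,x>0$,
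$$
m(a)\ge c\,\omega_q\min(a^2,1)\,2^{-q/2}e^{-\sqrt q},\tag{4}
$$
$$
m(a)+\sqrt{C_0}\ge\tfrac12\min\{\omega_qG_q(x),\sqrt N\}\,\bar\Phi(x-a).\tag{5}
$$

*Proof.* Stirling's formula gives $E|z|^{2q}\le C(2q/e)^q$. Also $Es^{-2q}\le C$, because $q^2/v\to0$. Hence $E_0G_q^2\le C$, and Minkowski's inequality bounds $E_0G^2$. The function $g$ increases with $|t|$, which gives the monotonicity of $m$.

Let $E_1$ denote expectation under $\pi_N$, and put $\mu=\sqrt N(E_1g-E_0g)$. Since $0\le G-g\le G^2/\sqrt N$,
$$
S_N\ge N^{-1/2}\sum_i\{g(t_i)-E_1g\}+\mu-C_0 .
$$
The function $2\sqrt Ng-g^2$ also increases with $|t|$, so $E_1g^2\le C_0+2\mu$. Chebyshev's inequality gives $S_N\to\infty$ when $\mu\to\infty$.

Inequality (5) follows from $E_ag\ge g(x)P_a(|t|>x)$ and (2). For (4), note that
$$
P(|z+a|>x)-P(|z|>x)=2\varphi(x)\int_0^ae^{-r^2/2}\sinh(rx)\,dr\ge c\min(a^2,1)\,x\varphi(x).
$$
Since $P(1/2\le s\le1)\ge1/3$, it follows that
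$$
P_a(|t|>x)-P_0(|t|>x)\ge c\min(a^2,1)e^{-x^2/2},\qquad x\ge1.
$$
The left side is nonnegative for all $x$, and its integral against $dg(x)$ is $m(a)$. Restrict this integral to $[\sqrt q,\sqrt q+1]$. There $G(x)\le e^{x^2/4}\le\sqrt N$, so $g=G$, and $g$ increases by at least $\omega_q(e/2)^{q/2}$. This proves (4). ∎

The extension in Remark 2.1 follows from the same proof. Both $G(t_i)$ under $H_0$, and the average of $g(t_i)$ over a symmetric $\delta_i$, are even functions of the standardized error series of asset $i$. Their Hermite expansions have no linear term. Each covariance between two assets is thus at most $r_{ij}^2$ times the variance, and both variance bounds grow by a factor of at most $\bar\kappa$.

The next lemma is a comparison inequality for exponential sums, of the kind treated by Borwein and Erdélyi (1995). We use the Harish-Chandra–Itzykson–Zuber formula, which Khare and Tao (2021) also apply to generalized Vandermonde determinants:
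$$
\det(e^{\gamma_j\nu_l})_{j,l\le n}=\frac{\prod_{i<j}(\gamma_j-\gamma_i)(\nu_j-\nu_i)}{\prod_{k=1}^{n-1}k!}\int\exp\Big(\sum_{j,l}\gamma_j\nu_l|O_{jl}|^2\Big)\,dO.\tag{6}
$$
Here $dO$ is Haar probability measure on the $n\times n$ unitary group (Harish-Chandra, 1957; Itzykson and Zuber, 1980).

**Lemma 4.4 (Extrapolation).** Let $\gamma_1,\dots,\gamma_n$ be distinct reals, and let $\nu_1,\dots,\nu_n$ be distinct reals. For each $r$ there are unique $c_l$ with $e^{\gamma_jr}=\sum_lc_le^{\gamma_j\nu_l}$ for all $j$. Suppose either $\gamma\le\min_j\gamma_j$ and $r\le\min_l\nu_l$, or $\gamma\ge\max_j\gamma_j$ and $r\ge\max_l\nu_l$. Then
$$
|c_l|\le e^{\gamma(r-\nu_l)}\prod_{i\ne l}\frac{|r-\nu_i|}{|\nu_l-\nu_i|}.
$$

*Proof.* The determinant (6) is nonzero. Subtracting $\gamma$ from all the exponents divides $c_l$ by $e^{\gamma(r-\nu_l)}$, so we may take $\gamma=0$. Then $\gamma_jr\le\gamma_j\nu_l$ for all $j$ and $l$. Replacing $\nu_l$ by $r$ therefore does not increase the integral in (6). Cramer's rule gives the bound. ∎

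For distinct positive orders $q_1,\dots,q_n$, write $\mathbf e(r)=(e^{q_1r},\dots,e^{q_nr})$. The finite norms are equivalent to the vector of power sums $\sum_i\mathbf e(\log|t_i|)$. The second half of the next proof is the coupling of Mineka (1973); see also Mattner and Roos (2007).

**Lemma 4.5 (Shifts of power sums).** Let $n\le K$, $h>0$ and $\ell\in\mathbb R$, and put
$$
I_l=[\ell+(K+2l-1)h,\ \ell+(K+2l)h],\qquad l\le n.
$$
A *block* is a vector $B=\sum_l\mathbf e(\zeta_l)$, where the $\zeta_l$ are independent and uniform on $I_l$. Let $V$ be a sum of $M$ independent blocks. If $|\nu-\ell|\le Kh$, then for every real $\tau$,
$$
d_{TV}\{V+\tau\mathbf e'(\nu),V\}\le\{1+2(4K)^{K+1}|\tau|/h\}\sqrt{2/M}.
$$

*Proof.* Lemma 4.4 with $\gamma=0$ gives $\mathbf e'(\nu)=\sum_lc_l(\zeta)\mathbf e'(\zeta_l)$, with $|c_l|\le(4K)^{K-1}$. As a function of $\zeta_l$, the coefficient $c_l$ is a constant divided by a nonvanishing exponential sum with at most $n$ terms. The derivative of that sum has at most $n-1$ real zeros. Hence $c_l$ has constant sign on $I_l$ and total variation at most $n(4K)^{K-1}$ there.

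For smooth $f$ with $|f|\le1$, integration by parts in each $\zeta_l$ gives
$$
|E\,\mathbf e'(\nu)^{\mathsf T}\nabla f(B)|=\Big|\sum_lE\,c_l\,\partial_{\zeta_l}\{f(B)\}\Big|\le n(n+2)(4K)^{K-1}/h.
$$
Apply this to translates of $f$ and integrate. We obtain
$$
d_{TV}\{B+\tau\mathbf e'(\nu),B\}\le(4K)^{K+1}|\tau|/h.\tag{7}
$$

Now suppose $d_{TV}(B+y,B)\le1/2$. The minimum $\mu$ of the laws of $B$ and $B-y$ has mass at least $1/2$. The law of $B$ dominates both $\mu$ and its translate by $y$, and hence their average. So, with probability $1/2$, a block can be generated as an independent vector plus $y$ times a fair Bernoulli variable.

If $M'\sim\mathrm{Bin}(M,1/2)$ blocks are generated in this way, then $V$ conditionally contains the independent summand $y\,\mathrm{Bin}(M',1/2)$. The distance between this binomial law and its unit shift is its largest atom, which is at most $(M'+1)^{-1/2}$. Averaging over $M'$ gives $d_{TV}(V+y,V)\le\sqrt{2/M}$.

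Finally, split $\tau\mathbf e'(\nu)$ into $\lceil2(4K)^{K+1}|\tau|/h\rceil$ equal steps. By (7), the preceding bound applies to each step. ∎

We now prove the main lower bound. All its parameters may depend on $N$, except $\rho_0$ and $\eta$.

**Proposition 4.1 (A gap in the orders).** Let $\mathcal Q$ have at most $K\le\log N$ elements, none in $(q_-,q_+)$, where $0\le q_-<q_+\le\infty$. Suppose $\mathcal E=\{q_-,q_+\}\setminus\{0,\infty\}$ is a nonempty subset of $[1,\frac12\log N]$, and put $Q=\max\mathcal E$. Let $q_-<2a^2<q_+$ and $\epsilon\le1/2$. Assume also:

(i) if $\mathcal E$ has two elements, then $q_+/q_-\ge\rho_0>1$ and $K\log(2Kq_+)=o(q_+)$;

(ii) if $q_+=\infty\in\mathcal Q$, then $N\epsilon\,\bar\Phi(\sqrt{(2-\eta)\log N}-a)\to0$ for some $\eta\in(0,1/2)$.

Then the total variation distance between the laws of $(\|t\|_q)_{q\in\mathcal Q}$ under $H_0$ and under $\pi(\epsilon,a)$ is at most
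$$
o(1)+\{CKQ\log(3+a)\}^{CK}\,\sqrt N\epsilon\,\max_{q\in\mathcal E}e^{\Psi_q(a)}.\tag{8}
$$

*Proof.* Write $\Gamma$ for any factor of the form $\{CKQ\log(3+a)\}^{CK}$, and put $\Psi=\max_{q\in\mathcal E}\Psi_q(a)$. Let $u_\pm=\sqrt{2q_\pm}$ and $W=(u_-,u_+)$, so that $2a\in W$. Statements indexed by $\pm$ refer only to ends that belong to $\mathcal E$. Call asset $i$ *active* if $\delta_i\ne0$, and *null* otherwise.

*Step 1: replacing the active observations in $W$.* For each active asset with $|x_i|\in W$, replace $|x_i|$ by a variable $\tilde x_i$ with law $f_0$ conditioned on $W$. The monotone likelihood ratio allows a coupling with $\tilde x_i\le|x_i|$. For all other assets put $\tilde x_i=|x_i|$, and let $\tilde t_i=\tilde x_i/s_i$.

The $\tilde x_i$ are i.i.d. Their $\chi^2$ divergence from $f_0$ is $\epsilon^2D$, where
$$
D=\int_{W^c}\frac{(f_a-f_0)^2}{f_0}+\frac{(p_a-p_0)^2}{p_0},\qquad p_a=\int_Wf_a,\quad p_0=\int_Wf_0 .
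$$
Since $2a\in W$, (2) bounds the integral of $f_a^2/f_0$ over the part of $W^c$ adjoining $u_\pm$ by
$$
C\exp\{u_\pm^2/2-(u_\pm-a)^2\}\le Ce^{2\Psi}.
$$
The last inequality takes $x=u_\pm$ in the definition of $\Psi_{q_\pm}$.

If $q_->0$, then $\Psi\ge0$, as is seen by taking $x=\max(a,u_-)$. Also $p_0\ge ce^{-q_-}/u_-$. Markov's inequality and (3) give $p_a\le E(|a+z|/u_-)^{q_-}\le2e^{\Psi-q_-/2}$.

If $q_-=0$, then $\int_{W^c}f_0\le e^{-u_+^2/2}\le e^{2\Psi}$ and $p_0\ge1/2$. By Cauchy–Schwarz, $(p_a-p_0)^2$ is at most the first term of $D$.

In both cases $D\le CQe^{2\Psi}$. Squared Hellinger distance is subadditive over products and is bounded by the $\chi^2$ divergence. The law of $\tilde t$ is therefore within $\Gamma\sqrt N\epsilon e^\Psi$ of the null law of $(|t_i|)_i$. It remains to compare the norms of $t$ and $\tilde t$.

*Step 2: expressing the change through the ends of $W$.* Chi-square tail bounds and Assumption 2.2 show that $\max_i|\log s_i|\le1/\log N$ with probability tending to one. We work on this event. Put
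$$
h=1/(KQ),\qquad \ell_\pm=\log u_\pm\pm1/Q,
$$
with $\ell_\pm=\pm\infty$ at an absent end. For each replaced asset, both $\log|t_i|$ and $\log\tilde t_i$ lie in $[\ell_-,\ell_+]$.

Let $\mathbf e$ be formed from the finite orders in $\mathcal Q$. Suppose $n_-$ of them are at most $q_-$ and $n_+$ are at least $q_+$. Choose nodes $\nu_l^\pm=\ell_\pm\pm(l-1)h$ for $l\le n_\pm$. We claim that, for $r\in[\ell_-,\ell_+]$,
$$
\mathbf e'(r)=\sum_{\pm}\sum_lc_l^\pm(r)\,\mathbf e'(\nu_l^\pm),\qquad \|c^\pm(r)\|_1\le\Gamma(1+|r-\ell_\pm|)^Ke^{q_\pm(r-\ell_\pm)}.\tag{9}
$$

Let $d_-(r)$ be the coefficients that express the low-order coordinates of $\mathbf e'(r)$ through the lower nodes. Define $d_+(r)$ likewise for the high orders and the upper nodes. For $r\ge\ell_-$ and $r\le\ell_+$ respectively, Lemma 4.4 with $\gamma=q_\pm$ gives
$$
\|d_\pm(r)\|_1\le3K\{KQ(1+|r-\ell_\pm|)\}^Ke^{q_\pm(r-\ell_\pm)}.
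$$
This proves (9) when there is only one end.

With two ends, put $L=\ell_+-\ell_-\le2+\frac12\log Q$ and $P=3K\{KQ(2+L)\}^K$. Let $A_-$ have columns $d_-(\nu_l^+)$, and let $A_+$ have columns $d_+(\nu_l^-)$. The identity in (9) is equivalent to
$$
c^-+A_-c^+=d_-(r),\qquad A_+c^-+c^+=d_+(r).
$$
In the $\ell_1$ operator norm, $\|A_-\|\le ePe^{q_-L}$ and $\|A_+\|\le Pe^{-q_+L}$. By (i), the product of these bounds is at most $1/2$. Consequently,
$$
\|c^\pm\|_1\le2\{\|d_\pm(r)\|_1+\|A_\pm\|\,\|d_\mp(r)\|_1\}\le8P^2e^{q_\pm(r-\ell_\pm)},
$$
where we used $q_-<q_+$ and $\ell_-\le r\le\ell_+$. This proves (9).

Integrate (9) from $\log\tilde t_i$ to $\log|t_i|$, and sum over the replaced assets. The difference between the two vectors of power sums takes the form
$$
\Delta=\sum_\pm\sum_l\tau_l^\pm\mathbf e'(\nu_l^\pm).
$$
Extend each integral of the bound in (9) down to $-\infty$. Since $q_\pm\ge1$ and $\int_0^\infty(1+r)^Ke^{-r}dr\le eK!$,
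$$
\|\tau^\pm\|_1\le\Gamma\sum_{i\text{ active}}\Big(1+\Big|\log\frac{|x_i|}{u_\pm}\Big|\Big)^K\Big(\frac{|x_i|}{u_\pm}\Big)^{q_\pm}.
$$
Now $(x/u_\pm)^{q_\pm}=e^{-q_\pm/2}G_{q_\pm}(x)$. By (2) and (3), the expectation of the right side is at most
$$
\Gamma N\epsilon\,e^{\Psi-q_\pm/2}\int_0^\infty\Big(1+\Big|\log\frac x{u_\pm}\Big|\Big)^Ke^{-(x-x_*)^2/2}dx\le\Gamma N\epsilon\,e^{\Psi-q_\pm/2}.\tag{10}
$$
Here $x_*\le a+\sqrt Q$, so the integral is absorbed into $\Gamma$.

*Step 3: absorbing the change in the null assets.* Form the intervals $I_l^\pm$ of Lemma 4.5 with $\ell=\ell_\pm$. They lie within $4/Q$ of $\log u_\pm$. The Student density formula shows that, for a null asset, the density of $\log|t_i|$ on these intervals is at least $ce^{-q_\pm}$.

We may therefore generate each null asset as a mixture. For each pair $(\pm,l)$, with probability $c'he^{-q_\pm}$ it receives that label, and $\log|t_i|$ is then uniform on $I_l^\pm$. Otherwise it is unlabelled.

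With probability tending to one there are at least $N/4$ null assets. Since $Nhe^{-q_\pm}\ge\sqrt N/(\log N)^2$, Chernoff's bound shows that the labelled assets supply
$$
M_\pm\ge c''Nhe^{-q_\pm}
$$
complete blocks at each end, with probability tending to one.

Condition on the active set, the values and replacements of the active assets, the labels, and all null values outside these blocks. The two vectors of power sums are then $V+\Delta$ and $V$. Here $\Delta$ is fixed, and $V$ is a constant plus the independent blocks. Lemma 4.5 and the triangle inequality bound their conditional distance by
$$
\sum_\pm\{K+\Gamma\|\tau^\pm\|_1\}\sqrt{2/M_\pm}.
$$
The terms $K\sqrt{2/M_\pm}$ tend to zero. By (10), the remaining terms have expectation at most $\Gamma\sqrt N\epsilon e^\Psi$.

*Step 4: the maximum.* Suppose $\infty\in\mathcal Q$, and take $\eta=1/4$ if $q_+<\infty$. With probability tending to one, all replaced and labelled assets satisfy $t_i^2\le(2-\eta+o(1))\log N$. This follows from $Q\le\frac12\log N$ and, when $q_+=\infty$, from (ii).

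With probability tending to one, some null asset has $t_i^2>(2-\eta/2)\log N$, and that asset is unlabelled. On these events the maxima of $|t|$ and $\tilde t$ agree and are fixed by the conditioning in Step 3. Adjoining the maximum therefore changes the distance by $o(1)$. Together with Step 1, this proves (8). ∎

In the remaining proofs, $b$ is the amplitude of a detectable law $\pi(\epsilon,b)$, and $a=\sqrt\lambda\,b$ is its enlargement. In the upper bounds we write $a=\sqrt\lambda\,\delta$ with $\delta\ge0$. By Lemmas 4.2 and 4.3, a test of the form (1) attains $\lambda$ as soon as
$$
m(\sqrt\lambda\,\delta)\ge cJ(\delta)\qquad\text{for all }\delta\ge0.\tag{11}
$$

### 4.2 Proof of Theorem 2.1

*Lower bound.* Choose $\gamma>\bar q$ with $\kappa\gamma<3-2\sqrt2=(\sqrt2-1)^2$. Set
$$
b^2=\gamma\log\log N,\qquad \sqrt N\epsilon=(\log N)^{-(\gamma+\bar q)/4}.
$$
This sequence is detectable by Lemma 4.2(b), and $a^2=\kappa\gamma\log N$.

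Apply Proposition 4.1 with $q_-=\bar q$ and $q_+=\infty$. Condition (ii) holds for small $\eta$, because $N\epsilon\le\sqrt N$ and $\sqrt{2-\eta}-\sqrt{\kappa\gamma}>1$. Since $e^{\Psi_{\bar q}(a)}\le Ca^{\bar q}$, the bound (8) is
$$
o(1)+C(\log\log N)^C(\log N)^{-(\gamma-\bar q)/4}\to0.
$$

*Upper bound.* Choose $\gamma<\bar q$ with $\kappa\gamma>3-2\sqrt2$. Then choose $\eta>0$ with $\sqrt{2+\eta}-\sqrt{\kappa\gamma}<1$, and put $U'=\sqrt{(2+\eta)\log N}$. Take $G=G_{\bar q}$, and reject if $S_N>\sqrt{2C_0/\xi}$ or $\|t\|_\infty>U'$. The second event has null probability $o(1)$, so the test has level $\xi$ for large $N$.

For $\delta\le1$, (4) gives $m(a)\ge c\delta^2$. For $1<\delta^2\le\gamma\log\log N$, (5) with $x=a$ gives
$$
m(a)\ge c\lambda_N^{\bar q/2}\ge(\log N)^{\gamma/2}\ge J(\delta).
$$
For larger $\delta$ we have $a^2\ge\kappa\gamma\log N$. By (2), $\sqrt NP_a(|t|>U')\ge N^{\eta'}$ for some $\eta'>0$. This is at least $J(\delta)$ when $\delta^2\le2\eta'\log N$. Beyond that range $a\ge U'$, and the same quantity is at least $\sqrt N/4\ge J(\delta)/4$.

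Thus $m(a)+\sqrt NP_a(|t|>U')\ge cJ(\delta)$ for all $\delta$. For a detectable sequence, Lemma 4.2 now gives
$$
\sqrt N\int m(\sqrt{\lambda_N}|\delta|)\,d\pi_N+N\int P_{\sqrt{\lambda_N}|\delta|}(|t|>U')\,d\pi_N\to\infty .
$$
Every subsequence has a further subsequence along which one term diverges. In the first case $S_N\to\infty$ in probability. In the second, $\|t\|_\infty>U'$ with probability tending to one. Hence the test is consistent. ∎

For the Cauchy test, take $\bar q=6$. The estimated variances are bounded away from zero by their diagonal terms. Each of the four centered statistics is stochastically at least as large as under $H_0$, where it is bounded below in probability. So all four Cauchy terms are bounded below in probability. If $\widehat B_N$ is bounded in probability, the argument above shows that the $L_6$ term or the $L_\infty$ term diverges. The test is then consistent.

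### 4.3 Proof of Theorem 2.2

Write $\lambda$ for the loss under consideration, and put $q_*=\sqrt{2\log_2N}$. Note that
$$
\frac{q_*\log2}2=\frac{\log N}{q_*}=\kappa_*\sqrt{\log N}.
$$

*Upper bounds.* Use equal weights. Suppose $3q/\lambda\le\delta^2\le q\log\lambda$ for one of the orders $q$. By concavity, $\log(\lambda r)\ge r$ on $[3/\lambda,\log\lambda]$. Hence
$$
G_q(a)\ge(\lambda\delta^2/q)^{q/2}\ge\max(e^{\delta^2/2},3^{q/2}).
$$
If the smallest order $q_1$ diverges, (5) with $x=a$ gives $m(a)\ge c\min(e^{\delta^2/2},\sqrt N)$ on this range. For $\delta^2\le3q_1/\lambda$, (4) gives $m(a)\ge c\delta^2$, provided that
$$
\lambda\ge q_12^{q_1/2}e^{\sqrt{q_1}}.\tag{12}
$$
The function $m$ is nondecreasing and $J\le\sqrt N$. So (11) holds if $q_1\to\infty$, (12) holds, and the intervals $[3q/\lambda,q\log\lambda]$ cover $[3q_1/\lambda,\log N]$.

For (i), take $q_1=q_*+O(1)$. All three requirements hold when $\kappa>\kappa_*$.

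For (ii), let $q_1$ be the largest even integer not exceeding $\log\lambda$, so that (12) holds. Let $q_{j+1}$ be the largest even integer not exceeding $\min(q_j\lambda\log\lambda/3,\log N)$. Consecutive intervals overlap. They reach $\log N$ if
$$
\tfrac12(\log\lambda)^2(\lambda\log\lambda/4)^{K-1}\ge\log N .
$$
This holds for $\lambda=C_K\Lambda_{K,N}$ with $C_K$ large.

*Lower bound in (i).* Suppose the order is at least $q_*$. Take $a=1$ and $\sqrt N\epsilon=\lambda\log N$, so that Lemma 4.2(a) applies. Use Proposition 4.1 with $(q_-,q_+)=(0,q_*)$. By Lemma 4.1, (8) is at most
$$
o(1)+(\log N)^C\lambda\,2^{-q_*/2}e^{\sqrt{q_*}}\to0.
$$

Suppose instead that the order is below $q_*$. Take $b=2\sqrt{\log N}$ and $N\epsilon=\log N$, so that Lemma 4.2(c) applies. Use $(q_-,q_+)=(q_*,\infty)$. Here $\Psi_{q_*}(a)=\{\kappa/(2\kappa_*)+o(1)\}\log N$. The second term of (8) is $N^{-1/2+\kappa/(2\kappa_*)+o(1)}$, which tends to zero.

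*Lower bound in (ii).* Let $\lambda=c_K\Lambda_{K,N}$, $A=10\log\lambda$ and $\rho=\rho(4\lambda)$. By Lemma 4.1, a small enough $c_K$ ensures that
$$
A\rho^{K-1}\le\frac{\log N}{16\log\lambda}.
$$
Consider the $K$ disjoint intervals $(0,A)$ and $(A\rho^{j-1},A\rho^j)$, $1\le j\le K-1$. Either one of them contains no order, or all the orders are below $A\rho^{K-1}$. This leaves three cases.

1. *No order lies in $(0,A)$.* Take $a=1$ and $\sqrt N\epsilon=\lambda^2$. Lemma 4.2(a) gives detectability. With $(q_-,q_+)=(0,A)$, the second term of (8) is at most $\lambda^{2-5\log2+o(1)}\to0$.

2. *No order lies in $(q,\rho q)$, where $q=A\rho^{j-1}$.* Take $(q_-,q_+)=(q,\rho q)$, $a^2=qy_+(4\lambda)$ and $\sqrt N\epsilon=e^{-b^2/4}$. Then $b^2\asymp q\log\lambda$ and $b^2\le q_+$, so Lemma 4.2(b) gives detectability. At both ends, $\Psi_{q_\pm}(a)=a^2/(8\lambda)=b^2/8$. The logarithm of the prefactor in (8) is $O(\log q+\log\lambda)=o(b^2)$. Hence (8) tends to zero.

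3. *All orders are at most $q_-=\log N/(16\log\lambda)$.* Take $q_+=\infty$, $b^2=\frac12\log N$ and $\sqrt N\epsilon=N^{-1/8}$. Lemma 4.2(b) gives detectability. Also
$$
\Psi_{q_-}(a)=q_-H(8\lambda\log\lambda)=(1/32+o(1))\log N,
$$
so (8) tends to zero.

In both parts the applicable case may vary with $N$. Each case gives the conclusion along the corresponding subsequence, and hence it holds along the whole sequence. ∎

### 4.4 Proof of Theorem 2.3

*Part (i).* Choose $\lambda'>\lambda$ with $\theta\log\rho(\lambda')<1$, and put $\rho=\rho(\lambda')$. The range $[(\log\log N)^2,\frac12\log N]$ contains
$$
(1+o(1))\frac{\log\log N}{\log\rho}>K_N
$$
disjoint intervals of the form $(q,\rho q)$. One of them contains no order. Use it as $(q_-,q_+)$, and set
$$
a^2=qy_+(\lambda'),\qquad \sqrt N\epsilon=\exp\Big\{-\frac{a^2}4\Big(\frac1\lambda+\frac1{\lambda'}\Big)\Big\}.
$$
We have $b^2=a^2/\lambda\le q_+/2$, and $\sqrt N\epsilon e^{b^2/2}\ge e^{cq}$. By Lemma 4.2(b), the sequence is detectable.

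Since $K_N=O(\sqrt q)$, condition (i) of Proposition 4.1 holds, and the prefactor in (8) is $e^{o(q)}$. At both ends $\Psi_{q_\pm}(a)=a^2/(2\lambda')$. Thus (8) is at most $o(1)+e^{-cq+o(q)}$, which tends to zero.

*Part (ii).* Choose $1<\rho_1<\rho(\lambda)$ with $\theta\log\rho_1>1$. Then choose $\lambda'\in(1,\lambda)$ with $\rho_1<\rho(\lambda')$. Put
$$
\eta_0=\min\Big\{\frac14,\frac{y_-(\lambda')}{2\lambda}\Big\},\qquad \eta=(\sqrt\lambda-1)\sqrt{\eta_0/8},\qquad \eta_1=\frac{\eta_0}2\min\{1,\log(1+\eta)\}.
$$
Take all numbers $2\rho_1^j$ ($j\ge0$) and $j\eta_1\log N$ ($j\ge1$) that do not exceed $\log N$. Round them down to even integers and remove repetitions. This gives at most $\log\log N/\log\rho_1+O(1)\le K_N$ orders. Use the weights $\omega_q=q^{-2}$. We check (11) on three ranges, with $\delta_0$ a large constant.

*Range 1: $\delta\le\delta_0$.* Inequality (4) with $q=2$ gives $m(a)\ge c\min(\delta^2,1)\ge c'J(\delta)$.

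*Range 2: $\delta>\delta_0$ and $\delta^2\le\eta_0\log N$.* Since $\rho_1<\rho(\lambda')$, some order $q$ satisfies
$$
y_-(\lambda')\le a^2/q\le y_+(\lambda').
$$
For this order, $q\le C\delta^2$, $q\le\frac12\log N$ and $\Psi_q(a)\ge a^2/(2\lambda')$. Apply (5) at the maximizer $x_*$ of Lemma 4.1. Since $0<x_*-a\le\sqrt q$, we have $\bar\Phi(x_*-a)\ge cq^{-1/2}e^{-(x_*-a)^2/2}$. Therefore
$$
m(a)+\sqrt{C_0}\ge cq^{-5/2}\min\{e^{\Psi_q(a)},\sqrt Ne^{-q/2}\}\ge c\delta^{-5}\min\{e^{\lambda\delta^2/(2\lambda')},e^{\delta^2}\}.
$$
For large $\delta_0$, this gives $m(a)\ge e^{\delta^2/2}\ge J(\delta)$.

*Range 3: $\delta^2>\eta_0\log N$.* Put $u=\min(2\delta,U)$ and $x=u+\eta U$. There is an order $q$ with
$$
\eta_0\log N\le u^2/2-2\eta_1\log N\le q\le u^2/2 .
$$
Since $x\ge(1+\eta)\sqrt{2q}$,
$$
\log G_q(x)\ge\frac q2+q\log(1+\eta)\ge\frac{u^2}4+\eta_1\log N.
$$
Hence $\min\{q^{-2}G_q(x),\sqrt N\}\ge e^{u^2/4}$. Also $a-\delta\ge2\eta U$, so $x-a\le u-\delta-1$. This gives $\bar\Phi(x-a)\ge ce^{-(u-\delta)_+^2/2}$.

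Inequality (5) now yields $m(a)+\sqrt{C_0}\ge cJ(\delta)$. On this range $J(\delta)\ge N^{\eta_0/2}$, so the constant $\sqrt{C_0}$ is negligible. This proves (11) and the theorem. ∎
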